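# Exact Solutions for Binary Prediction Using Exponentially Many Experts

Claude

*Autonomous unpublished manuscript*

We ask when Chung's overvalue function, proposed as an approximation, gives the value of the binary prediction game exactly. For every sufficiently large number $T$ of rounds and every number $N\ge 2^{0.92T}$ of experts, we determine the value. It equals Chung's bound unless $N$ is within 1 of a sphere-packing ratio, and for those $N$ we give the correction. The same construction solves Ulam's liar game and its covering variant exactly for large $T$ and up to $T/100$ lies, whereas earlier exact solutions kept the number of lies fixed. In the other direction, for large $T$ the bound is never exact when $3\le N\le 2^{0.296T}$.

## 1 The Setup

A sequence of $T$ bits is revealed one bit at a time. Before each bit, each of $N$ experts announces a probability of predicting 1, and then we announce ours. An opponent chooses both the advice and the bits. The *net loss* is the expected number of correct predictions of the best expert, minus our own. We write $V^*$ for its minimax value.

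Chung [7, Theorems 1, 2 and 6] gave an efficient algorithm, called $D^*(V_A)$, whose net loss is at most

$$V_A=\max_{\alpha}\sum_{i=1}^N \mathrm U[\alpha_i;A_1+\dots+A_T].$$

Here $\alpha$ ranges over probability vectors, the $A_t$ are independent and uniform on $\{-\frac12,\frac12\}$, and $\mathrm U[\alpha;X]$ is the integral of the quantile function of $X$ over $[1-\alpha,1]$.

This bound would be attained if the opponent could couple the experts' scores arbitrarily. The real opponent has only one bit per round with which to move all $N$ scores. Our question is whether it can nevertheless force a net loss of exactly $V_A$.

Put $h(q,j)=\sum_{i=0}^j\binom qi$, with $h(q,j)=0$ for $j<0$. We show that the answer is yes when $T$ is large, $N\ge2^{0.92T}$, and $N$ is at distance at least 1 from every ratio $2^T/h(T,j)$. Below, $H$ is the binary entropy function and $x^+=\max(x,0)$.

## 2 Applications

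An *advice tree* assigns to each expert a prediction, 0 or 1, at each history of fewer than $T$ bits. At any node, let $K_j$ be the number of experts that have made at most $j$ mistakes. Let $Z_j$ be the number of leaves at which $K_j=0$. Several problems are questions about such trees. Each conclusion in the following list assumes that $T$ is sufficiently large.

1. **Binary prediction.** The opponent's problem is to minimize $\sum_jZ_j$ (Lemma 1). For $N\ge2^{0.92T}$ we construct one tree that minimizes every $Z_j$.

2. **Ulam's liar game.** One of $N$ objects must be identified with $T$ yes-no questions, of which $e$ may be answered falsely. This asks for a tree with $K_e\le1$ at every leaf, or equivalently for an $e$-error-correcting code with feedback. For $e\le T/100$ we decide exactly when one exists. The largest possible $N$ is $\lfloor 2^T/h(T,e)\rfloor$ or one less.

3. **The pathological liar game.** This asks for $K_e\ge1$ at every leaf, that is, for an adaptive covering code. For $e\le T/100$ we again decide exactly when one exists. The smallest possible $N$ is $\lceil 2^T/h(T,e)\rceil$ or one more.

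4. **Quasi-perfect codes with feedback.** This asks for a tree and a radius $r$ with $K_r\le1\le K_{r+1}$ at every leaf. Such a tree exists for every $N\ge2^{0.92T}$ at distance at least 1 from all the ratios $2^T/h(T,j)$.

## 3 Foundations

Cover [9] solved the prediction game for two experts, and Cesa-Bianchi et al. [5] found its leading term as $T$ and then $N$ tend to infinity. For the related game in which the opponent assigns payoffs directly, the leading term in $T$ is known for three, four and five experts ([1], [2], [4]). The connection between expert advice and Ulam's game appears in [6].

The closest earlier results concern the liar games. For fixed $e$ and large $T$, Spencer [12] solved Ulam's game exactly. In the same regime, Ellis, Ponomarenko and Yan [10] located the covering threshold to within a constant depending on $e$. For $e$ proportional to $T$, Berlekamp [3] and Zigangirov [13] determined the exponential growth rate of the threshold in Ulam's game. Cooper and Ellis [8] found the covering threshold in that regime to within a factor $O(\sqrt{\log\log T})$.

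We borrow several ideas from these papers. The volume defined below is Berlekamp's, and his tables of positions suggested letting one expert run ahead of the rest. The congruence obstruction and the use of experts with no mistakes to spare for exact balancing are Spencer's. Comparison with even splitting is the method of [8]. The new ingredient is the damped envelope of Section 4.

**Lemma 1** *For all $T$ and $N$,*

$$V^*=\frac T2-2^{-T}\min_{\text{trees}}\sum_{j\ge0}Z_j,\qquad V_A=\frac T2-2^{-T}\sum_{j\ge0}\big(2^T-Nh(T,j)\big)^+.$$

*Proof.* Let $W_q(x)$ be the value with $q$ rounds left when expert $i$ leads us by $x_i$. Then $W_0(x)=\max_ix_i$ and

$$W_q(x)=\max_{a\in[0,1]^N}\min_{p\in[0,1]}\max\{W_{q-1}(x+a)-p,\ W_{q-1}(x+\mathbf 1-a)-1+p\}.$$

Inductively, $W_{q-1}$ is convex and nondecreasing, and satisfies $W_{q-1}(x+c\mathbf 1)=W_{q-1}(x)+c$. Its two values in the display therefore differ by at most 1, so some $p$ equalizes the two terms. Their average is convex in $(x,a)$. Hence $W_q$ has the same three properties, and we may take $a\in\{0,1\}^N$.

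Unrolling the recursion, $T/2-V^*$ is the minimum over trees of the expected number of mistakes of the best expert on uniform bits. That expectation is $2^{-T}\sum_jZ_j$.

Since $\mathrm U$ is concave in $\alpha$, the maximum defining $V_A$ is at $\alpha_i=1/N$. Let $F$ be the Binomial$(T,\frac12)$ distribution function. Then

$$V_A=\frac T2-N\int_0^{1/N}F^{-1}(s)\,ds=\frac T2-\sum_{j\ge0}(1-NF(j))^+.\qquad\square$$

At a node with $q$ rounds left, the *volume* of radius $j$ is

$$v_j=\sum_{i=0}^jK_{j-i}\binom qi .$$

It counts the pairs consisting of an expert and a continuation on which that expert ends with at most $j$ mistakes. Thus $v_j=Nh(T,j)$ at the root, and the volumes of two siblings add up to that of their parent. At least $(2^q-v_j)^+$ leaves below the node have $K_j=0$.

The opponent would like to halve the volume in each round, but there is an arithmetic obstacle. Fix $e<T/2$. At depth $t$ we have $K_j=N$ for all $j\ge t$, so $v_e$ belongs to

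$$\mathcal L_t=Nh(T-t,e)+a_t\mathbb Z,\qquad a_t=\gcd\Big\{\tbinom{T-t}{i}:(e-t+1)^+\le i\le e\Big\}.$$

Here $a_0=0$, and $a_t=1$ for $t>e$.

Pascal's rule gives $a_{t+1}\mid a_t$ and $h(q,e)=2h(q-1,e)-\binom{q-1}e$. Consequently every $v\in\mathcal L_t$ is congruent to $2Nh(T-t-1,e)$ modulo $a_{t+1}$. This means that $\mathcal L_{t+1}$ is symmetric about $v/2$.

**Definition:** *Balanced splitting* starts from the number $Nh(T,e)$ at depth 0. It replaces each number $v$ at depth $t$ by the two points of $\mathcal L_{t+1}$ nearest to $v/2$ from below and from above. These sum to $v$ and may coincide. We set

$$u(T,N,e)=\sum_v\big(2^{T-e-1}-v\big)^+,$$

where the sum is over the $2^{e+1}$ numbers at depth $e+1$.

**Lemma 2** *Write $u=u(T,N,e)$ and $h=h(T,e)$. Every tree has $Z_e\ge u$, and*

$$(2^T-Nh)^+\le u\le(2^T-Nh)^++h .$$

*If $|N-2^T/h|\ge1$, then $u=(2^T-Nh)^+$.*

*Proof.* Put $\Phi_{e+1}(v)=(2^{T-e-1}-v)^+$ and $\Phi_t(v)=2\overline\Phi_{t+1}(v/2)$, where $\overline\Phi_{t+1}$ interpolates $\Phi_{t+1}$ linearly between the points of $\mathcal L_{t+1}$. All these functions are convex. So for $v',v''\in\mathcal L_{t+1}$,

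$$\Phi_{t+1}(v')+\Phi_{t+1}(v'')\ge\Phi_t(v'+v''),$$

with equality for a balanced split. Summing over the nodes of any tree gives $Z_e\ge\Phi_0(Nh)=u$.

A balanced split at depth $t\le e$ changes $2^tv$ by at most $2^ta_{t+1}\le2^t\binom{T-t-1}{e-t}$. These bounds sum to $h$, as one sees by iterating $h(T,e)=\binom{T-1}e+2h(T-1,e-1)$. So at depth $e+1$ the numbers $2^{e+1}v$ have mean $Nh$ and lie within $h$ of it. Since $u$ is the mean of $(2^T-2^{e+1}v)^+$, the remaining claims follow. $\square$

Our main result says that, for small enough $e/T$, this is the only obstacle.

**Theorem 1 (Exactness Theorem)** *There is a $T_0$ such that the following holds. Let $T\ge T_0$ and $0\le e\le T/100$, and suppose that*

$$Nh(T,e-1)\le2^{T-1}<Nh(T,e).\tag{1}$$

*Then a single advice tree satisfies*

$$Z_e=u(T,N,e)\qquad\text{and}\qquad Z_j=\big(2^T-Nh(T,j)\big)^+\quad\text{for all }j\ne e .$$

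Section 4 constructs the last sixth of the tree, which is the difficult part. Section 5 constructs the rest.

## 4 Finding Envelopes

A *position* is a finite set of experts, each with a nonnegative integer *allowance*. A mistake lowers the allowance by one, and an expert is eliminated when its allowance becomes negative. Let $C_i$ be the number of experts with allowance at least $i$.

A move decides how many experts of each allowance predict 1. The pairs of positions $C',C''$ that can result from the two outcomes are therefore exactly the integer solutions of

$$C_i'+C_i''=C_i+C_{i+1},\qquad C_{i+1}\le C_i'\le C_i\qquad(i\ge0).\tag{2}$$

With $q$ rounds left, the volume of the position is $\sum_iC_i\binom qi$. It counts the pairs consisting of an expert and a sequence on which it survives.

**Definition:** A position is *separable* in $q$ rounds if some advice tree leaves at most one survivor on every sequence of $q$ bits.

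**Theorem 2** *Suppose that $C_i\ge81\,C_{i+1}$ for all $i\ge0$. Then, for every $q$, the position is separable in $q$ rounds if and only if its volume is at most $2^q$.*

Necessity is clear. For sufficiency we first record a simple fact.

*Filling.* If the volume is at most $2^q$ and the experts with positive allowance are separable, then the whole position is separable. Indeed, there are at least as many sequences without a survivor as there are experts with allowance zero. Each of those experts can predict a different such sequence.

Write $q_0$ for the initial number of rounds. If $q_0\le6$, then $C_0\le64$ and so $C_1=0$, and filling suffices. Assume from now on that $q_0\ge7$.

We will keep $C_1,C_2,\dots$ below an explicit envelope, and use $C_0$ to keep the volume at most $2^q$. To describe the effect of even splitting, define

$$g_i(q_0)=2^{-q_0}C_i,\qquad g_i(q-1)=g_i(q)+g_{i+1}(q).$$

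The first two inequalities below are preserved by this recursion, and they imply the third:

$$g_{i+1}(q)\le\frac{g_i(q)}{81},\qquad\sum_ig_i(q)\binom qi\le1,\qquad g_i(q)\le81^{-i}.\tag{3}$$

A *label* is a pair of integers $(q,\ell)$ with $q\le q_0$ for which

$$n=q-1-\ell\qquad\text{satisfies}\qquad3\le n\le3\ell+2 .$$

Putting $k=\lfloor q/4\rfloor$, every label has $q\ge5$ and $\ell\ge k\ge1$. A label with $n\ge4$ has two *successors*, which are again labels. The first is $(q-1,\ell)$. The second is $(q-1,\ell-1)$ if $n<3\ell$, and is $(q-1,\ell)$ otherwise. We mark quantities belonging to the successors with $'$ and $''$.

Let $\omega=16/27$, and for each label put

$$\xi=3^\ell(2/3)^q,\qquad\beta_q=1-\tfrac34\omega^k-3^k(2/3)^q,\qquad\Lambda=\frac{2^q}{\xi+\beta_q}.$$

**Definition:** The *envelope* of the label $(q,\ell)$ is

$$M_i=\mathrm I_{\{i\le\ell\}}+(n+1-3i)^++\lfloor\Lambda g_i(q)\rfloor\qquad(i\ge1).$$

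The first term permits one expert to be far ahead of the others, and the second absorbs rounding. The third is the result of even splitting, damped by the factor $1/(\xi+\beta_q)$. Damping is needed because all other experts must be gone by the time one of them is certain to survive.

**Lemma 3** *Every label has $0<\Lambda<3^{n+1}$ and $\Lambda\le\frac95\,2^q$. If $n\ge4$, then $\Lambda\le\Lambda'+\Lambda''$ and $\Lambda\le4\min(\Lambda',\Lambda'')$.*

*Proof.* We have $\beta_q>\beta_{q-1}$. This is clear when $4\nmid q$, and for $q=4k$ the difference is $\omega^k/64$. Since $\beta_5=13/81>0$, it follows that $0<\Lambda<2^q/\xi=3^{n+1}$. Also $\ell\ge k$ gives $\xi+\beta_q\ge1-\frac34\omega^k\ge\frac59$.

If $n\ge3\ell$, then $q-4\ell\in\{1,2,3\}$, and the denominators of $\Lambda,\Lambda',\Lambda''$ all equal $1-\frac34\omega^\ell$. If $n<3\ell$, then $\xi'+\xi''=2\xi$. In both cases the denominators of $\Lambda'$ and $\Lambda''$ are positive and have average at most $\xi+\beta_q$. Convexity of $1/x$ gives $\Lambda\le\Lambda'+\Lambda''$. Each of the two denominators is at most $2(\xi+\beta_q)$, which gives the last claim. $\square$

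By (3) and Lemma 3, $\Lambda g_i(q)<3^{n+1-4i}$. Hence

$$\lfloor\Lambda g_i(q)\rfloor=0\qquad\text{whenever }i\ge1\text{ and }n\le3i.\tag{4}$$

**Lemma 4** *If $n\ge4$, then for all $i\ge1$,*

$$M_{i+1}\le\min(M_i',M_i''),\qquad M_i+M_{i+1}\le M_i'+M_i''.$$

*Proof.* The first inequality holds term by term. For the third term, use $\Lambda g_{i+1}(q)\le\frac4{81}\Lambda'g_i(q-1)$, and likewise with $\Lambda''$.

For the second inequality, put $s=n+1-3i$. Since $\Lambda\le\Lambda'+\Lambda''$, the third terms satisfy the inequality before rounding. After rounding they fail by at most 1, and by (4) they do not fail when $s\le1$. It is therefore enough that the first two terms have a nonnegative surplus, which is at least 1 when $s\ge2$.

If $n<3\ell$, the surplus is $(s-1)^+-(s-3)^+$, as required. If $n\ge3\ell$, there are three cases.

- For $i<\ell$ we have $s\ge4$, and the surplus is $2(s-1)-s-(s-3)=1$.
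- For $i=\ell$ we have $1\le s\le3$, and the surplus is $2s-(1+s)=s-1$.
- For $i>\ell$ we have $M_i=M_{i+1}=0$. $\square$

The next lemma shows that the envelope leaves room for balancing.

**Lemma 5** *If $n\ge4$, then $M_1+\sum_{i\ge1}M_i'\binom{q-1}i\le2^{q-1}$, and the same holds with $M''$ in place of $M'$.*

*Proof.* In this proof, $q,\ell,n,k,\xi,\Lambda$ refer to the successor under consideration. By (3) and Lemma 3, the parent's $M_1$ is at most $1+(n+1)+\frac4{81}\Lambda g_0(q)$.

Let $G=\sum_{i\ge0}g_i(q)\binom qi$. By (3), $G\le1$ and $g_0(q)\ge(81/82)^qG$. Since $77/81\ge(81/82)^5$,

$$\tfrac4{81}g_0(q)+\sum_{i\ge1}g_i(q)\binom qi=G-\tfrac{77}{81}g_0(q)\le f_q,$$

where

$$f_q=1-(81/82)^{q+5}\le\frac{q+5}{82}.$$

As $2^q-h(q,\ell)=h(q,n)$, it suffices to prove that every label satisfies

$$S+f_q\Lambda\le h(q,n),\qquad\text{where}\quad S=\sum_{i\ge0}(n+1-3i)^+\binom qi.\tag{5}$$

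*Case 1: $\ell\ge n$.* Then $q\ge2n+1$. For $0\le3i\le n$,

$$\binom q{n-i}\Big/\binom qi=\prod_{j=1}^{n-2i}\Big(1+\frac{q-n}{i+j}\Big)\ge2^{n-2i}\ge2(n+1-3i),$$

where $n\ge3$ is used when $i=0$. Thus $S\le h(q,n)/2$.

For $j\ge1$ the ratio $\binom qj/q$ is nondecreasing in $q$, so $h(q,n)\ge\frac q{2n+1}(4^n-1)$. On the other hand, $f_q\Lambda\le\frac q{41}3^{n+1}$. Hence $f_q\Lambda\le h(q,n)/2$ provided that

$$2(2n+1)3^{n+1}\le41(4^n-1).$$

At $n=3$ this reads $1134\le2583$. Each increase of $n$ multiplies the left side by at most $27/7$ and the right side by at least 4.

*Case 2: $\ell<n$ and $q\le7$.* The labels are $(5,1),(6,1),(6,2),(7,1),(7,2)$. The corresponding values of $h(q,\ell)+S$ are $15,24,32,35,48$, and each is at most $2^{q-1}$. Also $f_q\Lambda\le\frac{12}{82}\cdot\frac95\,2^q<2^{q-1}$. This gives (5).

*Case 3: $\ell<n$ and $q\ge8$.* Let $\pi_j$ be the Binomial$(q,\frac14)$ probabilities. Their maximum is nonincreasing in $q$ and equals $5103/16384$ at $q=7$, so $\pi_j\le\frac13$. We use the identity

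$$2^{-q}\binom qj=\pi_j\,3^j(2/3)^q .$$

It shows that $p=2^{-q}h(q,\ell)$ is at most $\xi/2$. Also $p\le\frac12$, because $\ell<n$. Together these give $1-p\ge1/(1+\xi)$. The ratio $(\xi+\beta_q)/(1+\xi)$ increases with $\xi$, and $\ell\ge k$, so

$$(1-p)(\xi+\beta_q)\ge\frac{1-\frac34\omega^k}{1+\omega^k}.$$

Write $q=4k+b$ with $0\le b\le3$. Then $n+1\le3k+b$, and the same identity gives

$$2^{-q}S\le\tfrac13\,\omega^k(\tfrac23)^b\sum_{d\ge0}(3d+b)3^{-d}=\tfrac13\,\omega^k(\tfrac23)^b\big(\tfrac94+\tfrac{3b}2\big)\le\tfrac56\omega^k\le\tfrac53\omega^k(1-p).$$

So (5) follows from

$$f_q\le\frac{(1-\frac53\omega^k)(1-\frac34\omega^k)}{1+\omega^k}.$$

For $k=2$ the right side exceeds $0.22$, while $f_q\le16/82<0.2$. For $k\ge3$ the right side is at least $1-\frac{41}{12}\omega^k$, so we need only $\frac{41}{12}\omega^k\le(81/82)^{4k+8}$. At $k=3$ the left side of this is below $0.72$ and the right side is above $0.75$. Larger $k$ follow because $\omega<(81/82)^4$. $\square$

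*Proof of Theorem 2.* We show by induction on $q$ that a position is separable in $q$ rounds if its volume is at most $2^q$ and, for some label $(q,\ell)$, it satisfies $C_i\le M_i$ for all $i\ge1$. The initial position qualifies with $\ell=\lfloor q_0/4\rfloor$, because there $\Lambda\ge2^{q_0}$.

Suppose that $n=3$. By (4), $M_1=2$ and $M_i=\mathrm I_{\{i\le\ell\}}$ for $i\ge2$. So at most two experts have positive allowance, and their allowances total at most $\ell+1$. If there are two, let them disagree in all $q=\ell+4$ rounds. Then at most one survives, and filling completes the tree.

Suppose that $n\ge4$. For $i\ge1$ choose

$$C_i'=\min(C_i,M_i'),\qquad C_i''=C_i+C_{i+1}-C_i'.\tag{6}$$

Lemma 4 gives $C_i'\ge C_{i+1}$, so (2) holds. It also gives $C_i''\le M_i''$, since either $C_i''=C_{i+1}$ or $C_i''\le M_i+M_{i+1}-M_i'$.

Now put $M_0'=2^{q-1}-\sum_{i\ge1}C_i'\binom{q-1}i$, and define $M_0''$ likewise. Lemma 5 gives $M_0',M_0''\ge C_1$. The volume of $C$ equals $\sum_{i\ge0}(C_i+C_{i+1})\binom{q-1}i$ and is at most $2^q$, so $C_0+C_1\le M_0'+M_0''$.

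The rule (6) is therefore legal at $i=0$ as well, and it yields $C_0'\le M_0'$ and $C_0''\le M_0''$. Both new positions have volume at most $2^{q-1}$ and lie below the envelopes of the successors. By induction both are separable. $\square$

## 5 Building the Tree

We now prove Theorem 1. Put

$$\tau=\lceil5T/6\rceil,\qquad B=h(T,e),\qquad\mu=N2^{-\tau}.$$

Since $H(0.01)=0.08079\ldots$, we have $B\le2^{0.081T}$. By (1), $\mu>2^{T/6-2}/B$. As $0.162<1/6$,

$$\frac{\mu}{TB}\to\infty\qquad(T\to\infty).\tag{7}$$

This limit, and each $o(1)$ in this section, is uniform in $e$, $N$ and the node.

**The first $\tau$ rounds.** We claim that the volumes $v_e$ can be made to follow balanced splitting while every node of depth $t\le\tau$ satisfies

$$|K_j-N2^{-t}h(t,j)|\le tB/2\qquad(0\le j\le e+1).\tag{8}$$

Suppose that this has been achieved at a node of depth $t<\tau$. Put $q=T-t$ and $c=\min(t,e)$. Let $x_j=K_j-K_{j-1}$ be the number of experts with exactly $j$ mistakes. By (7) and (8), $x_j\ge\mu-TB\ge B$ for $j\le c$.

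If $x_j/2+d_j$ of these experts predict 1, the children have counts $(K_j+K_{j-1})/2\pm d_j$. For $j>c$ split as evenly as possible, noting that $x_j=0$ for $c<j\le e$. The children's volumes of radius $e$ are then

$$\frac{v_e}2\pm\sum_{j=0}^cd_jw_j,\qquad w_j=\binom{q-1}{e-j}.$$

The $w_j$ have greatest common divisor $a_{t+1}$. So, as each $d_j$ runs through $x_j/2+\mathbb Z$, the first child's volume runs through all of $\mathcal L_{t+1}$. Choose $d_0,\dots,d_c$ to give the balanced split. Then $|\sum_jd_jw_j|\le a_{t+1}/2\le w_c/2$.

Adding $w_c$ to $d_j$ and subtracting $w_j$ from $d_c$ leaves this sum unchanged. We may thus assume that $|d_j|\le w_c/2\le B/2$ for $j<c$. It follows that

$$|d_c|\le\tfrac12\Big(1+\sum_{j<c}w_j\Big)\le B/2 .$$

Hence $|d_j|\le x_j/2$ for $j\le c$, and the move is legal. By Pascal's rule it increases the error bound in (8) by at most $B/2$. This proves the claim.

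**The remaining rounds.** Fix a node of depth $\tau$, and put $q=T-\tau$. By (7), (8) and Vandermonde's identity,

$$K_j=(1+o(1))\,\mu\,h(\tau,j),\qquad v_j=(1+o(1))\,\mu\,h(T,j)\qquad(0\le j\le e+1).$$

For $0\le j\le e$, $t\ge\tau$ and large $T$, we have $h(t,j+1)/h(t,j)\ge(t-j)/(j+1)>82.3$. Together with (1), this gives

$$K_{j+1}\ge82K_j\quad(j\le e),\qquad v_{e-1}<2^q<v_{e+1}.$$

Choose $r\in\{e-1,e\}$ with $v_r\le2^q\le v_{r+1}$.

Give each expert a limit, either $r$ or $r+1$, on its total number of mistakes. Its allowance is this limit minus its mistakes so far, and experts with negative allowance are ignored. In the resulting position, the counts can be chosen independently subject to

$$K_{r-i}\le C_i\le K_{r+1-i}\qquad(0\le i\le r+1).$$

Start with all counts at their minimum, where the volume is $v_r$. Raise $C_0$ one unit at a time to its maximum, then raise $C_1$, and so on. Stop as soon as the volume is at least $2^q$, which must happen because $v_{r+1}\ge2^q$. At every stage and for every $i$, either $C_i$ is at its maximum or $C_{i+1}$ is at its minimum. Hence $C_i\ge82C_{i+1}$.

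If the volume overshoots $2^q$, then the last count raised was not $C_0$, so $C_0=K_{r+1}$. The excess is less than $h(T,e+1)\le(T+1)B$, which is at most $K_{r+1}/82$ by (7). Subtract the excess from $C_0$. This leaves $C_0\ge\frac{81}{82}K_{r+1}\ge81K_r\ge81C_1$, so $C_0$ remains in its permitted range.

We now have a position of volume exactly $2^q$ to which Theorem 2 applies. Its tree leaves at most one survivor at each of the $2^q$ leaves, and so, by counting, exactly one. Hence $K_r\le1\le K_{r+1}$ at every leaf below our node. The number of these leaves with $K_j=0$ is therefore $2^q-v_j$ for $j\le r$, and 0 for $j>r$.

Sum over the nodes of depth $\tau$. For $j<e$ we get $Z_j=2^T-Nh(T,j)$, and for $j>e$ we get $Z_j=0$, as required. For $j=e$ we get $Z_e=\sum(2^q-v_e)^+$. Beyond depth $e+1$, balanced splitting replaces $v$ by $\lfloor v/2\rfloor$ and $\lceil v/2\rceil$, which preserves this sum. Thus $Z_e=u(T,N,e)$. $\square$

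## 6 Performance Considerations

We can now compare Chung's guarantee with the best possible one.

**Corollary 1** *Let $T$ be sufficiently large and $N\ge2^{0.92T}$, and define $e$ by (1). Then*

$$V^*=V_A-2^{-T}\Big[u(T,N,e)-\big(2^T-Nh(T,e)\big)^+\Big].$$

*If $|N-2^T/h(T,e)|\ge1$, then $V^*=V_A$, and the $D^*(V_A)$ algorithm is exactly minimax optimal. Otherwise $0\le V_A-V^*<1/(N-1)$.*

*Proof.* Since $H(0.01)>0.08$, we have $e\le T/100$. The tree of Theorem 1 minimizes every $Z_j$, so Lemma 1 gives the formula. The rest follows from Lemma 2, since $h(T,e)/2^T<1/(N-1)$ in the exceptional case. $\square$

When $V^*=V_A$, the optimal tree has $Z_j=(2^T-Nh(T,j))^+$ for all $j$. It is then quasi-perfect, with $r$ the largest integer satisfying $Nh(T,r)\le2^T$.

**Corollary 2** *Let $T$ be sufficiently large and $0\le e\le T/100$, and write $h=h(T,e)$.*

1. *A tree with $K_e\le1$ at every leaf exists if and only if $u(T,N,e)=2^T-Nh$. In particular, one exists whenever $(N+1)h\le2^T$.*
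2. *A tree with $K_e\ge1$ at every leaf exists if and only if $u(T,N,e)=0$. In particular, one exists whenever $(N-1)h\ge2^T$.*

*Proof.* The sum of $K_e$ over the leaves is $Nh$. The two properties are therefore equivalent to $Z_e=2^T-Nh$ and $Z_e=0$, respectively, and Lemma 2 gives necessity.

If $2^{T-1}<Nh\le2^{T+1}$, then (1) holds, and Theorem 1 gives sufficiency. This range contains $\lfloor2^T/h\rfloor-1$ and $\lceil2^T/h\rceil+1$, where Lemma 2 verifies the respective criteria. Deleting experts preserves the first property, and adding experts preserves the second. This covers all other $N$. $\square$

Some lower bound on the exponent of $N$ is necessary in Corollary 1. Let $\delta_0=(3-\sqrt5)/4$ and $R_0=1-H(\delta_0)=0.29647\ldots$. The following is Berlekamp's converse, read through Lemma 1.

**Theorem 3** *Fix $R<R_0$. If $T$ is sufficiently large and $3\le N\le2^{RT}$, then $V^*<V_A$.*

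*Proof.* We use Berlekamp's translation bound [3]: if $N\ge3$ experts with allowance $r\ge1$ are separable in $T$ rounds, then $N$ experts with allowance $r-1$ are separable in $T-3$ rounds.

Let $r$ be the largest integer with $Nh(T,r)\le2^T$, and suppose that $V^*=V_A$. By Lemma 1, some tree has $Z_r=2^T-Nh(T,r)$. So $N$ experts with allowance $r$ are separable in $T$ rounds. The translation bound then gives $r\le T/3$ and $Nh(T-3s,r-s)\le2^{T-3s}$ for $s\le r$. Since $Nh(T,r+1)>2^T$,

$$8^s\,h(T-3s,r-s)<h(T,r+1).$$

The inequality $Nh(T,r+1)>2^T$ also shows that, for large $T$, the ratio $\delta=r/T$ is at least some $\delta_1>\delta_0$ depending only on $R$.

For fixed $s$, the estimate $h(T,r)\sim\binom Tr\frac{1-\delta}{1-2\delta}$, which is uniform in the relevant range, turns the last display into

$$\big(8\delta(1-\delta)^2\big)^s\le(1+o(1))\frac{1-\delta}{\delta}<5 .$$

But $8\delta(1-\delta)^2$ increases on $[0,\frac13]$ and equals 1 at $\delta_0$. A large enough $s$, depending only on $\delta_1$, gives a contradiction. $\square$

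We do not know whether the bound is exact for exponents between $R_0$ and $0.92$. The constant 81 has not been optimized, and we have not computed $T_0$.

## 7 Example: Evaluating the Correction

In two cases, balanced splitting has a closed form.

**Powers of two.** If $2^{e+1}$ divides $N$, every class of experts can be halved exactly for $e+1$ rounds. Hence $2^{-t}Nh(T,e)\in\mathcal L_t$ for $t\le e+1$, and $u=(2^T-Nh(T,e))^+$. For large $T$ and every power of two $N\ge2^{0.92T}$, we therefore have

$$V^*=V_A=\frac T2-\sum_{j\ge0}\big(1-N2^{-T}h(T,j)\big)^+ .$$

**Radius one.** Let $T$ be large and $2^{T-1}/(T+1)<N\le2^{T-1}$, so that $e=1$. Put $\Delta=2^T-N(T+1)$. The first split is exact when $N$ is even. When $N$ is odd it produces the numbers $\frac12\big(N(T+1)\pm(T-1)\big)$. Thus

$$V_A-V^*=\mathrm I_{\{N\text{ odd}\}}\;2^{-T-1}\big(T-1-|\Delta|\big)^+ .$$

Here Corollary 2 reduces, for large $T$, to the one-lie criteria of [11] and [10].

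If $T+1$ is a large prime, then $N=(2^T-1)/(T+1)$ is an odd integer with $\Delta=1$, and $V_A-V^*=(T-2)2^{-T-1}>0$. So the exceptional case of Corollary 1 occurs for infinitely many $T$.
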